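# The Best Kernel for Exponential Family PCA Is a Sphere

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exponential family PCA can be kernelized by estimating its log normalization function from the sample. We ask how much likelihood $k$ components can gain when the kernel is also optimized, subject to the normalization $K_{ii}\le 1$. For every $k\ge 11$ and every regularization weight, we determine the answer exactly. It is the gain of the uniform distribution on the sphere in $\mathbb R^k$, and the codes of any asymptotically optimal kernel become uniform on a sphere. The same holds in every rank under strong regularization, but fails in rank one under weak regularization. For ranks 2 to 10 we determine the value to within one nat per observation. The underlying result is a sharp inequality for low-rank softmax models, in which equal norms and equality of the two factors are conclusions rather than assumptions. A companion bound applies to arbitrary kernels. It shows that the convex reformulation of Guo and Schuurmans can overstate the attainable gain by an unbounded factor.**

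## I. Introduction

Exponential family PCA [1] replaces the squared error of standard PCA with the log likelihood of a low-rank matrix of natural parameters. Guo and Schuurmans [2] studied a regularized version in which the base measure is the sample itself. That model depends on the data only through a kernel matrix. They treated the kernel as fixed and left its estimation, in the spirit of [3], for future work.

The simplest way to estimate the kernel is to maximize the same likelihood. In this paper we ask what that would produce. Among all normalized kernels, which one gives $k$ components the largest likelihood, and how large is it?

We show that for $k\ge 11$ the answer, in the large sample limit, is to spread the observations uniformly over a sphere. The maximal gain is an explicit function of the regularization weight $\beta$, and it grows like $\frac{k-1}{4}\log(1/\beta)$. It bounds the gain of every normalized kernel on every finite sample. Thus a sufficiently flexible kernel, trained on this likelihood alone, yields asymptotically the same cloud of codes whatever the data. Symmetry does not explain this result: the objective is not concave in the distribution of the points, and the statement is false for $k=1$.

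The closest earlier work concerns contrastive learning and neural collapse, where the same softmax objective appears.

- When the dimension is at least the number of classes, the regularized optimum is a regular simplex [4].
- For fixed dimension and many points, Wang and Isola [5] and Lu and Steinerberger [6] established the optimality of the uniform distribution. Both constrain the vectors to a sphere, and [5] also gives the two factors the same distribution.
- Liu et al. [7] proposed spherical uniformity as the general form of neural collapse. Jiang et al. [8] analyzed it under spherical constraints at vanishing temperature.

In our problem one factor ranges over a ball and the other over all of $\mathbb R^k$. Each observation therefore chooses its own temperature, and the points may form nested layers. Layers are what defeat the sphere in rank one. To our knowledge, no sharp bound was known in this setting.

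Section II sets up the problem, and Section III proves the main theorem. Section IV treats kernels without normalization. Section V gives two examples, and Section VI lists what remains open.

## II. Preliminaries

Throughout, $\operatorname{avg}$ denotes the average over $i=1,\dots,t$, and $\omega$ is a uniform random unit vector in $\mathbb R^k$.

### A. The Empirical Model

Let $K=XX^\top$ be a $t\times t$ kernel matrix, where $X$ is $t\times n$ and $t,n\ge k$. Call $K$ *normalized* if $K_{ii}\le1$ for all $i$. Up to sign, scale and an additive constant, the problem of [2, (11) and (25)] is

$$
\Gamma(K)=\max_{Z^\top Z=I,\;W}\ \operatorname{avg}\Big[Z_{i:}WX_{i:}^\top-\log\frac1t\sum_j e^{Z_{i:}WX_{j:}^\top}\Big]-\frac{\beta}{2t}\operatorname{tr}(W^\top W). \tag{1}
$$

Here $Z$ is $t\times k$, $W$ is $k\times n$, and $\beta>0$. The value $\Gamma(K)$ is the gain per observation over the choice $W=0$.

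The product $ZW$ ranges over all matrices of rank at most $k$. Write $ZW=UP^\top$, where $P$ has $k$ orthonormal columns, and let $u_i,v_i\in\mathbb R^k$ be the rows of $U$ and $XP$. The objective becomes

$$
J-\frac\beta2\operatorname{avg}|u_i|^2,\qquad J=-\operatorname{avg}\log\frac1t\sum_j e^{\langle u_i,\,v_j-v_i\rangle}. \tag{2}
$$

If $K$ is normalized, then $|v_i|\le1$.

### B. The Spherical Model

For $x\ge0$ define

$$
f_k(x)=\log\mathbb E\,e^{x\omega_1},\qquad \rho_k=f_k',\qquad \psi_k(x)=x-f_k(x).
$$

If the $v_i$ equidistribute on the unit sphere and $u_i=xv_i$, then $J\to\psi_k(x)$. The best gain of this form is

$$
F_k(\beta)=\max_{x\ge0}\ \psi_k(x)-\frac\beta2x^2. \tag{3}
$$

For large $x$ we have $\psi_k(x)=\frac{k-1}2\log x+O_k(1)$. Hence $F_k(\beta)=\frac{k-1}4\log(1/\beta)+O_k(1)$ as $\beta\to0$.

Let $a$ be the maximizer in (3), and put $\rho=\rho_k(a)$ and $T=\beta a^2$. Then

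$$
T=a(1-\rho),\qquad F_k(\beta)=\psi_k(a)-T/2. \tag{4}
$$

We need some classical estimates for ratios of Bessel functions, of the kind found in [9]. We include a short proof.

*Lemma 1:* Let $\gamma(x)=x(1-\rho_k(x))/\rho_k(x)$.

(i) The function $s\mapsto f_k(\sqrt s)$ is concave, $\rho_k(x)\le x/k$, and $f_k(x)\le x^2/(2k)$.

(ii) The function $\gamma$ is nonincreasing, and
$$\frac{k-\rho_k}{1+\rho_k}\le\gamma\le\frac{k}{1+\rho_k}.$$

(iii) For $z\ge0$, we have $\psi_k(az)-\psi_k(a)\le (T/\rho)\log\big(1+\rho(z-1)\big)$.

*Proof:* We have $e^{f_k(x)}=\prod_m(1+x^2/j_m^2)$, where the $j_m$ are the positive zeros of the Bessel function of order $k/2-1$ [10]. Together with $f_k''(0)=1/k$, this gives (i). It also gives $\rho_k'\le\rho_k/x$.

Bessel's equation reads $\rho_k'=1-\rho_k^2-(k-1)\rho_k/x$. The upper bound in (ii) follows, as does the identity

$$\rho_k\gamma'=k-\rho_k-(1+\rho_k)\gamma .$$

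The difference $\gamma-(k-\rho_k)/(1+\rho_k)$ tends to zero at the origin. Since $\rho_k$ increases, this difference has positive derivative wherever it is negative. It is therefore never negative, and $\gamma'\le0$.

Finally, $\psi_k'(x)=\gamma(x)/(\gamma(x)+x)$. This is at least $\gamma(a)/(\gamma(a)+x)$ for $x\le a$, and at most that quantity for $x\ge a$. Integrating from $a$ to $az$ gives (iii). ■

## III. The Optimal Kernel

*Theorem 1:* Fix $k\ge1$ and $\beta>0$.

(a) If $k\ge11$ or $\beta\ge1/k$, then every normalized kernel, of any size, satisfies $\Gamma(K)\le F_k(\beta)$.

(b) If $k\ge2$, then every normalized kernel satisfies $\Gamma(K)\le F_k(\beta)+1$.

(c) There are normalized kernels $K^{(t)}$ with $\liminf_{t\to\infty}\Gamma(K^{(t)})\ge F_k(\beta)$.

(d) Under the hypothesis of (a), let $K^{(t)}$ be normalized kernels with $\Gamma(K^{(t)})\to F_k(\beta)$, and take optimal solutions of (1). Then the empirical law of $(u_i,v_i)$ converges weakly to the law of $(a\omega,\omega)$. The empirical law of the rows of $\sqrt{t/k}\,Z$ converges to the law of $\omega$.

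We prove the theorem through four lemmas. As in [2], every stochastic matrix gives an upper bound on $J$ by convex duality. We choose one that is reversible with respect to weights $\kappa_i$. Reversibility lets us replace the pair $(u_i,v_i)$ by the single point

$$
w_i=\tfrac12(\tilde u_i+v_i),\qquad \tilde u_i=\frac{u_i}{a\kappa_i}. \tag{5}
$$

The weights can then be used to move $w_i$ onto the unit sphere. This last step adapts the construction of Dudley [11], which follows the normals of a convex body out to a surrounding sphere.

The first lemma bounds the cost of reversibility. Write $\eta(\kappa)=\kappa\log\kappa-\kappa+1$.

*Lemma 2:* Let $m$ be a positive probability vector and let $\kappa_i>0$. There is a stochastic matrix $Q$ such that $\kappa_im_iQ_{ij}$ is symmetric and

$$
\sum_{i,j}m_iQ_{ij}\log\frac{Q_{ij}}{m_j}\le\min\Big\{1,\ \frac85\sum_im_i\eta(\kappa_i)\Big\}. \tag{6}
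$$

*Proof:* We take the better of two matrices, both of which have the required symmetry.

The first is $Q_{ij}=\kappa_jm_j/\bar\kappa$, where $\bar\kappa=\sum_jm_j\kappa_j$. Let $C$ be its value on the left of (6). Then

$$\sum_im_i\eta(\kappa_i)=\bar\kappa C+\eta(\bar\kappa)\ge1-e^{-C},$$

where the inequality follows by minimizing over $\bar\kappa$.

The second is the slice sampler [12],

$$Q_{ij}=\frac{m_j}{\kappa_i}\int_0^{\min(\kappa_i,\kappa_j)}\frac{ds}{m\{l:\kappa_l>s\}} .$$

It satisfies $Q_{ij}/m_j\le1/m\{l:\kappa_l\ge\kappa_i\}$, so its value is at most $\int_0^1\log(1/s)\,ds=1$.

It remains to note that $\min\{1,C\}\le(1-e^{-C})/(1-e^{-1})\le\frac85(1-e^{-C})$. ■

Next we attach a Gaussian function to each observation:

$$\phi_{w,\kappa}(\xi)=(2a\kappa/\pi)^{k/4}e^{-a\kappa|\xi-w|^2},\qquad \phi_i=\phi_{w_i,\kappa_i}.$$

Their inner products in $L^2(\mathbb R^k)$ form the variable bandwidth kernel of [13],

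$$
S_{ij}=\langle\phi_i,\phi_j\rangle=\Big(\frac{2\sqrt{\kappa_i\kappa_j}}{\kappa_i+\kappa_j}\Big)^{k/2}\exp\Big(-\frac{a\kappa_i\kappa_j}{\kappa_i+\kappa_j}|w_i-w_j|^2\Big). \tag{7}
$$

Let $\nu$ be a reference law on $\mathbb R^k$, either uniform on the unit sphere or Gaussian. Define

$$
b=\int\phi_{w,1}\,d\nu(w),\qquad \mathcal E=\langle b,b\rangle,\qquad \ell_i=\frac{\langle\phi_i,b\rangle}{\mathcal E},\qquad R_i=\ell_i^{-4/k}.
$$

Then $p_i=\phi_ib/(\mathcal E\ell_i)$, $\bar p=\operatorname{avg}p_i$ and $p_*=b^2/\mathcal E$ are probability densities.

*Lemma 3:* For all vectors $u_i,v_i$, all weights $\kappa_i>0$, and any value $a>0$,

$$
J\le-\log\mathcal E-\mathrm{KL}(\bar p\,\|\,p_*)+\frac k2\operatorname{avg}(R_i-1)+\min\Big\{1,\frac85\operatorname{avg}\eta(\kappa_i)\Big\}. \tag{8}
$$

If all $\kappa_i=1$, then also

$$
J\le-\log\mathcal E-\mathrm{KL}(\bar p\,\|\,p_*)-2\operatorname{avg}\log\ell_i. \tag{9}
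$$

*Proof:* We use a variational bound with an auxiliary variable, as in [14]. Draw $i$ uniformly and then draw $\xi$ from $p_i$. The posterior law of $i$ is $m^\xi_i=p_i(\xi)/(t\bar p(\xi))$. Let $Q^\xi$ be the matrix that Lemma 2 provides for $m^\xi$, and draw $j$ from its $i$th row. If $\pi_{ij}$ is the joint law of $(i,j)$, then $\kappa_i\pi_{ij}$ is symmetric.

For each $i$,

$$\frac1t\sum_je^{\langle u_i,v_j-v_i\rangle}=\sum_j\int\frac{e^{\langle u_i,v_j-v_i\rangle}\phi_i(\xi)\phi_j(\xi)}{tS_{ij}}\,d\xi .$$

Apply Jensen's inequality with the density $p_i(\xi)Q^\xi_{ij}$, and use the identity $tp_im_j^\xi/(\phi_i\phi_j)=p_*/(\mathcal E\ell_i\ell_j\bar p)$. Averaging over $i$ gives

$$
J\le\mathbb E\Big[\langle u_i,v_i-v_j\rangle+\log\frac{S_{ij}}{\ell_i\ell_j}\Big]-\log\mathcal E-\mathrm{KL}(\bar p\,\|\,p_*)+\mathbb E\log\frac{Q^\xi_{ij}}{m^\xi_j}. \tag{10}
$$

By Lemma 2, the last term is at most the minimum in (8).

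The symmetry of $\kappa_i\pi_{ij}$ gives

$$
\begin{aligned}
\mathbb E\langle u_i,v_i-v_j\rangle&=\frac a2\sum_{i,j}\kappa_i\pi_{ij}\langle\tilde u_i-\tilde u_j,v_i-v_j\rangle\\
&\le\frac a2\sum_{i,j}\kappa_i\pi_{ij}|w_i-w_j|^2=\mathbb E\,\frac{a\kappa_i\kappa_j}{\kappa_i+\kappa_j}|w_i-w_j|^2 .
\end{aligned}
$$

The last equality uses $\pi_{ij}+\pi_{ji}=\kappa_i\pi_{ij}(\kappa_i^{-1}+\kappa_j^{-1})$. This term cancels the exponent in (7). The first expectation in (10) is therefore at most

$$\frac k2\,\mathbb E\log\frac{2\sqrt{\kappa_i\kappa_jR_iR_j}}{\kappa_i+\kappa_j}.$$

If all $\kappa_i=1$, then $j$ is uniform and (9) follows. In general, the AM–GM inequality and the same symmetry give

$$\mathbb E\,\frac{2\sqrt{\kappa_i\kappa_jR_iR_j}}{\kappa_i+\kappa_j}\le\mathbb E\,\frac{\kappa_jR_i+\kappa_iR_j}{\kappa_i+\kappa_j}=\mathbb E\,\frac{\kappa_jR_i+\kappa_iR_i}{\kappa_i+\kappa_j}=\operatorname{avg}R_i .$$

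Now (8) follows from $\log s\le s-1$. ■

For the rest of this section, $a$ is the maximizer in (3), $\nu$ is uniform on the unit sphere, and $|v_i|\le1$. Then $-\log\mathcal E=\psi_k(a)$. Consider one observation, drop its index, and put

$$r=|w|,\qquad y=|u|/a,\qquad A=a\kappa/(1+\kappa).$$

From (5) and (7),

$$
y\ge\kappa(2r-1)_+,\qquad R=\frac{(1+\kappa)^2}{4\kappa}\exp\Big(\frac4k\big[A(r-1)^2+\psi_k(2Ar)-\psi_k(a)\big]\Big). \tag{11}
$$

Only scalar inequalities remain. Under strong regularization no weights are needed.

*Lemma 4:* If $\rho\le1/2$ and $\kappa=1$, then $-2\log\ell\le\frac T2(y^2-1)$. Equality requires $r=y=1$.

*Proof:* By (11), $-2\log\ell$ equals

$$M(r)=a(r-1)^2+2\psi_k(ar)-2\psi_k(a).$$

We have $a\le2T$ by (4). Since $\psi_k$ is strictly concave and $a\psi_k'(a)=T$,

$$M(r)\le2T(r-1)^2+2T(r-1)=\tfrac T2\big((2r-1)^2-1\big),$$

with equality only at $r=1$. This settles $r\ge1/2$.

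Lemma 1(ii) gives $a\le k\rho/(1-\rho^2)<k$. So $M'(r)=2a(r-\rho_k(ar))\ge0$ by Lemma 1(i). Hence $M(r)\le M(1/2)<-T/2$ for $r\le1/2$. ■

Now suppose $\rho>1/2$, and put $\varepsilon=1-\rho$ and $h=T/k$. If the weight $\kappa=\varepsilon$ gives $r\le1$, we use it. Otherwise we choose $\kappa>\varepsilon$ with $r=1$. Such a weight exists because $r\to|v|/2$ as $\kappa\to\infty$.

*Lemma 5:* Let $c=0$ and $k\ge2$, or let $c=3/10$ and $k\ge11$. Suppose that $\kappa\ge\varepsilon$ and $r=1$, or that $\kappa=\varepsilon$ and $r<1$. Then

$$
R\le1+h(y^2-1)-c\,\eta(\kappa). \tag{12}
$$

When $c=3/10$, equality requires $\kappa=r=y=1$.

*Proof:* By Lemma 1(ii),

$$
h_0(\rho):=\frac{\rho(1-\rho/k)}{1+\rho}\le h\le\frac{\rho}{1+\rho}. \tag{13}
$$

The function $h_0$ is concave. For $k\ge11$ its values at $1/2$ and $1$ are at least $7/22$ and $5/11$. For $k\ge2$ both are at least $1/4$. The exponent $g=4h/\rho$ lies in $[1,3]$.

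Put $x=\kappa-1$. Taylor's formula gives $\eta(\kappa)=x^2\theta(\kappa)$, where

$$\theta(\kappa)=\int_0^1\frac{1-s}{1+sx}\,ds .$$

The function $\theta$ is convex and decreasing, with $\theta(0)=1$, $\theta(1/2)<0.62$ and $\theta(1)=1/2$.

First let $r=1$, so that $y\ge\kappa$. The case $\kappa=1$ is immediate. Otherwise put $\tau=x/(1+\kappa)$. Since $2A=a(1+\tau)$, Lemma 1(iii) yields

$$R\le\frac{(1+\kappa)^2}{4\kappa}(1+\rho\tau)^g .$$

Suppose that $(1+\rho\tau)^g\le1+4h\tau+d\tau^2$, and set $D=1-4h+d$. Expanding gives $R\le1+2hx+Dx^2/(4\kappa)$. It is then enough to show

$$
\frac D{4\kappa}+c\,\theta(\kappa)\le h, \tag{14}
$$

strictly when $c>0$.

*Case 1: $r=1$ and $\kappa>1$.* For $0\le s\le1$, convexity in $g\in[1,3]$ gives $(1+s)^g\le1+gs+2(g-1)s^2$. Moreover $2(g-1)\rho^2=2\rho(4h-\rho)\le8h^2$, so we may take $d=8h^2$. Thus (14) follows from

$$1-8h+8h^2+2c<0.$$

This holds on $[1/4,1/2]$ for $c=0$, and on $[7/22,1/2]$ for $c=3/10$.

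*Case 2: $r=1$ and $\varepsilon\le\kappa<1$.* We claim that we can arrange $D\le\varepsilon$, and even $D\le\varepsilon/2$ when $k\ge11$.

If $g\le2$, convexity in $g\in[1,2]$ allows $d=(g-1)\rho^2$. Then

$$D=\varepsilon\big(1-(4h-\rho)\big)\le\varepsilon.$$

For $k\ge11$, the concave function $4h_0(\rho)-\rho$ exceeds $1/2$ at both ends of $[1/2,1]$. Hence $D\le\varepsilon/2$.

If $g\ge2$, then since $\tau<0$, Taylor's formula allows $d=g(g-1)\rho^2/2$. Then $D=1-4h+8h^2-2h\rho$ is convex in $h\in[\rho/2,\rho/(1+\rho)]$. Its endpoint values are

$$\varepsilon^2\quad\text{and}\quad\varepsilon\,\frac{1-\rho+2\rho^2}{(1+\rho)^2}.$$

Both are at most $\varepsilon/2$ for $\rho\in[1/2,1]$. This proves the claim.

For $c=0$, (14) now follows from $h\ge1/4$. For $c=3/10$, it suffices to check

$$\tfrac18+\tfrac3{10}\theta(1-\rho)<h_0(\rho).$$

The left side is convex and the right side is concave. At $\rho=1/2$ the inequality follows from $0.311<7/22$, and at $\rho=1$ from $0.425<5/11$.

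*Case 3: $\kappa=\varepsilon$ and $r<1$.* Write $R(r)$ for the expression in (11), and let

$$B=1+h(\varepsilon^2-1)-c\,\eta(\varepsilon).$$

Case 2 shows that $R(1)\le B$. By Lemma 1(i), $\log R(r)$ is convex in $r^2$, and hence so is $R(r)$. Also

$$y^2\ge\varepsilon^2(2r-1)_+^2\ge\varepsilon^2(2r^2-1).$$

So the right side of (12) is at least $B-2h\varepsilon^2(1-r^2)$. It is enough to prove $R(0)<B-2h\varepsilon^2$.

Here $A=kh/(1+\varepsilon)$. From (13) we get $h\le\frac12-\frac\varepsilon4$, so $1-2A/k\ge\varepsilon$. Therefore

$$\log\frac{R(1)}{R(0)}=\frac4k\big(A-f_k(2A)\big)\ge\frac{4A}k\Big(1-\frac{2A}k\Big)\ge\frac{4h\varepsilon}{1+\varepsilon}.$$

Using $e^s\ge1+s$ and $h\le1/2$, we obtain $B-R(0)\ge4h\varepsilon B/(1+3\varepsilon)$. It remains to show $B>\varepsilon(1+3\varepsilon)/2$. Since $\eta(\varepsilon)\le(1-\varepsilon)^2$,

$$B-\tfrac12\varepsilon(1+3\varepsilon)\ge0.2+0.35\varepsilon-1.3\varepsilon^2-0.25\varepsilon^3 .$$

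This polynomial is concave on $[0,1/2]$ and positive at both endpoints. ■

*Proof of Theorem 1:* The penalty in (2) equals $\frac T2\operatorname{avg}y_i^2$.

If $\rho\le1/2$, combine (4), (9) and Lemma 4. If $\rho>1/2$ and $k\ge11$, combine (4), (8) and Lemma 5, noting that $\frac85\le\frac k2\cdot\frac3{10}$. In either case,

$$
J-\frac\beta2\operatorname{avg}|u_i|^2\le F_k(\beta)-\mathrm{KL}(\bar p\,\|\,p_*)-\operatorname{avg}\Delta(\kappa_i,r_i,y_i). \tag{15}
$$

Here $\Delta$ is the slack in Lemma 4, or $k/2$ times the slack in Lemma 5. It is continuous and nonnegative on the admissible triples, and it vanishes only at $(1,1,1)$.

If $\rho>1/2$, then $a>k/2$ by Lemma 1(i), and so $\beta=(1-\rho)/a<1/k$. Thus (15) covers every case of (a).

For (b) it remains to treat $\rho>1/2$. Use Lemma 5 with $c=0$, and bound the minimum in (8) by $1$.

For (c), take unit vectors $v_i$ whose empirical law converges to that of $\omega$. Set $K_{ij}=\langle v_i,v_j\rangle$ and $u_i=av_i$.

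For (d), stationarity in $u_i$ shows that $\beta u_i$ equals $v_i$ minus a convex combination of the $v_j$. Hence $|u_i|\le2/\beta$, and the triples $(\kappa_i,r_i,y_i)$ lie in a fixed compact set of admissible triples. By (15), their empirical law concentrates at $(1,1,1)$. The parallelogram law gives

$$|\tilde u_i-v_i|^2\le2(y_i/\kappa_i)^2+2-4r_i^2 .$$

So every weak limit of the empirical law of $(u_i,v_i)$ is the law of $(av,v)$, where $v$ has some law $\nu'$ on the unit sphere.

Along the corresponding subsequence, $\bar p$ converges pointwise to $(b/\mathcal E)\int\phi_{w,1}\,d\nu'(w)$. By (15) and Pinsker's inequality, $\bar p$ also converges to $b^2/\mathcal E$ in $L^1$. Thus $\nu'$ and $\nu$ have the same Gaussian convolution, and $\nu'=\nu$.

Finally, $U^\top U/t\to(a^2/k)I$. For large $t$, $Z$ equals $U(U^\top U)^{-1/2}$ times an orthogonal matrix. This gives the claim about $Z$. ■

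Inequality (15) does not require the $u_i$ to be optimal, and every $a>0$ arises from some $\beta$. So for $k\ge11$ we have also proved the sharp softmax inequality

$$
J\le\psi_k\Big(\sqrt{\operatorname{avg}|u_i|^2}\Big)\qquad\text{whenever all }|v_i|\le1. \tag{16}
$$

## IV. Arbitrary Kernels

Without normalization, the spherical value still bounds the gain, at the price of one extra dimension. Let $H=I-\mathbf 1\mathbf 1^\top/t$. Let $\lambda$ be the sum of the $k$ largest eigenvalues of $HKH/t$, which is the variance captured by kernel PCA.

*Theorem 2:* For every $k\ge1$, every $\beta>0$ and every kernel with $\lambda>0$,

$$\Gamma(K)\le F_{k+1}(\beta/\lambda).$$

*Proof:* The quantity $J$ is unchanged when the $v_i$ are translated. After centering them, $\operatorname{avg}|v_i|^2\le\lambda$. Put

$$x^2=\operatorname{avg}|u_i|^2\cdot\operatorname{avg}|v_i|^2 .$$

The penalty in (2) is at least $\beta x^2/(2\lambda)$, so it suffices to prove $J\le\psi_{k+1}(x)$. If $x=0$ then $J=0$, so assume $x>0$.

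Rescale $u_i$ and $v_i$ by reciprocal constants so that both mean squares equal $x$. This also preserves $J$. Apply (9) with $a=1$, so that $\operatorname{avg}|w_i|^2\le x$. Take $\nu=N(0,\frac q{1-q}I)$, where $q=\rho_{k+1}(x)$. Evaluating the Gaussian integrals gives

$$J\le(1-q)x-\frac k2\log(1-q^2).$$

On the other hand,

$$\psi_{k+1}(x)=(1-q)x+\int_0^q\rho_{k+1}^{-1}(s)\,ds.$$

Lemma 1(ii), in dimension $k+1$, gives $\rho_{k+1}^{-1}(s)\ge ks/(1-s^2)$. Integrating completes the proof. ■

## V. Examples

### A. Rank One

For $k=1$ we have $F_1(\beta)<\log2$. Take the four points $\pm1$ and $\pm(1-\delta)$. Give each point a parameter $u_i$ of its own sign, with magnitude $\delta^{-2}$ for the outer points and $\delta^{-1/2}$ for the inner points.

As $\delta\to0$, each outer point contributes $\log4$ and each inner point contributes $\log2$. Thus $J\to\frac32\log2$. For small $\beta$, two layers beat the sphere, so Theorem 1(a) needs some hypothesis on $k$ or $\beta$.

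### B. The Convex Reformulation

In our normalization, the max–min program of [2, (27)] has value

$$
\Gamma_{\rm rel}(K)=\min_\Theta\frac1t\Big[\sum_{i,j}\Theta_{ij}\log(t\Theta_{ij})+\frac1{2\beta}\sum_{l\le k}\lambda_l\big((I-\Theta)K(I-\Theta)^\top\big)\Big].
$$

Here $\Theta$ is stochastic and $\lambda_l$ denotes the $l$th largest eigenvalue. Take $K=I$, the limit of a narrow Gaussian kernel. Let $\beta=k\beta_0/t$ with $\beta_0$ fixed, and let $t\to\infty$.

Theorem 2 bounds the true gain from above. For a lower bound, take $X=I$ and $(ZW)_{ij}=x\langle\omega_i,\omega_j\rangle$, with equidistributed unit vectors $\omega_i$. The penalty then tends to $\beta_0x^2/2$. Hence

$$F_k(\beta_0)-o(1)\le\Gamma(I)\le F_{k+1}(\beta_0).$$

For the max–min value, the top $k$ eigenvalues sum to at least $k/t$ times the trace. So row $i$ contributes at least

$$(\Theta_{ii}\log t-\log2)_++\frac{(1-\Theta_{ii})^2}{2\beta_0}.$$

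It follows that $\liminf\Gamma_{\rm rel}(I)\ge1/(2\beta_0)$.

Since $\psi_{k+1}(x)<x$ for $x>0$, this exceeds $F_{k+1}(\beta_0)$ for every $\beta_0$. The ratio is unbounded as $\beta_0\to0$. The equivalence asserted in [2, Theorem 1] therefore fails in general. Its proof treats any minimizer against the optimal dual variable as primal optimal, which need not hold when eigenvalues tie. Our results concern the original problem (1) and do not use that equivalence.

## VI. Conclusion

For $k\ge11$, and in every rank when $\beta\ge1/k$, we have determined the largest likelihood that a normalized kernel can give empirical exponential family PCA. The uniform sphere is the only limiting optimum.

Two questions remain open. For $2\le k\le10$ and $\beta<1/k$, we have proved the value only to within one nat per observation. We expect the sphere to be optimal there as well. When only the trace of the kernel is constrained, we have not decided for which ranks the extra dimension in Theorem 2 can be removed.

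## References

[1] M. Collins, S. Dasgupta, and R. Schapire, "A generalization of principal component analysis to the exponential family," in *Advances in Neural Information Processing Systems*, 2001.

[2] Y. Guo and D. Schuurmans, "Efficient global optimization for exponential family PCA and low-rank matrix factorization," in *Allerton Conference on Communication, Control, and Computing*, 2008.

[3] K. Weinberger, F. Sha, and L. Saul, "Learning a kernel matrix for nonlinear dimensionality reduction," in *International Conference on Machine Learning*, 2004.

[4] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu, "A geometric analysis of neural collapse with unconstrained features," in *Advances in Neural Information Processing Systems*, 2021.

[5] T. Wang and P. Isola, "Understanding contrastive representation learning through alignment and uniformity on the hypersphere," in *International Conference on Machine Learning*, 2020.

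[6] J. Lu and S. Steinerberger, "Neural collapse under cross-entropy loss," *Applied and Computational Harmonic Analysis*, vol. 59, pp. 224–241, 2022.

[7] W. Liu, L. Yu, A. Weller, and B. Schölkopf, "Generalizing and decoupling neural collapse via hyperspherical uniformity gap," in *International Conference on Learning Representations*, 2023.

[8] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, and Z. Zhu, "Generalized neural collapse for a large number of classes," in *International Conference on Machine Learning*, 2024.

[9] D. Amos, "Computation of modified Bessel functions and their ratios," *Mathematics of Computation*, vol. 28, pp. 239–251, 1974.

[10] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[11] R. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, pp. 227–236, 1974.

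[12] R. Neal, "Slice sampling," *Annals of Statistics*, vol. 31, pp. 705–767, 2003.

[13] C. Paciorek and M. Schervish, "Nonstationary covariance functions for Gaussian process regression," in *Advances in Neural Information Processing Systems*, 2003.

[14] F. Agakov and D. Barber, "An auxiliary variational method," in *International Conference on Neural Information Processing*, 2004.
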